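# The Minimax Volume Correlation of a Target Subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** On clutter alone, the statistic of the volume-correlation detector of Shi, Zhang and Wang rises to the reciprocal of the volume correlation between the target and clutter subspaces. We ask how low this level can be kept when one real $d$-dimensional target subspace must serve $N$ clutter environments. For $d=1$ the worst-case answer is known to be $1/\sin(\pi/2N)$. We prove that for every $d\ge2$ it is exactly $N^{d/2}$, the same as for complex signals. More generally, levels $T_1,\dots,T_N$ can always be guaranteed if and only if $\sum_jT_j^{-2/d}\le1$, and we identify all worst-case configurations. For even $d$ the bound holds separately for each pair of opposite principal angles. The proof applies the maximum principle on an annulus whose boundary circles correspond to the two orientations of a plane.

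## I. Introduction

A transmitter can often choose the subspace occupied by its signal, but the same choice must then serve many range cells or operating environments. We study how well one such choice can be separated from the clutter in all of them.

When the receiver knows the current clutter subspace $C$, it can use the matched subspace detector [2]. Shi, Zhang and Wang [1] proposed a detector that needs only the target subspace $S$. Its statistic is the reciprocal of the volume correlation between $S$ and the span of the samples. Without noise, a target drives this statistic to infinity. Clutter alone drives it monotonically to $1/\tau(S,C)$, where $\tau$ is the product of the sines of the principal angles. If the clutter may be any of $C_1,\dots,C_N$, the lowest threshold that avoids false alarms is therefore

$$\max_j\ 1/\tau(S,C_j). \tag{1}$$

In [1], $\tau$ is a given positive constant. Here we choose $S$ to make (1) small. The simplest case is classical.

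**Problem 1.** Given $N$ hyperplanes in $\mathbb R^n$, how small can (1) always be made by a line $S$?

This is a plank problem, of the kind treated by Bang [3]. The answer is $1/\sin(\pi/2N)$, by the zone theorem of Jiang and Polyanskii [4]; see also [5]. Complex signals do much better.

**Problem 2.** Given $N$ subspaces of $\mathbb C^n$ of codimension at least $d$, how small can (1) always be made by a complex $d$-dimensional $S$?

For $d=1$, Ball's complex plank theorem [6] gives $\sqrt N$. Applying it to one basis vector after another gives $N^{d/2}$, which is optimal. The detector in [1], however, is formulated for real signals.

**Problem 3.** Given $N$ subspaces of $\mathbb R^n$ of codimension at least $d\ge2$, how small can (1) always be made by a real $d$-dimensional $S$?

We have not found Problem 3 in the literature, and choosing one vector at a time no longer settles it. Iterating the zone theorem gives about $(2N/\pi)^d$. The recently proved strong polarization inequality [9], in its weighted form [10], improves this to $N^{(d+1)/2}$ by repeated use of Hölder's inequality. Nor can the sines be bounded one by one: in every dimension, the clutter can force a principal angle down to $\pi/2N$ (Section V).

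Other related work has different aims. Noethen [11] constructs quantitative common complements, with bounds that are not meant to be sharp. Peregudin [12] studies the approximability of means of volumes. Müller [13] seeks a vector on which several quadratic forms are all large.

In this paper we show that the answer to Problem 3 is exactly $N^{d/2}$. The penalty for using real signals thus occurs only in dimension one. Our method builds on the proof of Ball's theorem by Ortega-Moreno [7], extended in [8], which maximizes a product and applies the maximum principle on a disc. We also maximize over orientations, in the spirit of Bang's choice of signs. The new step is to join the two orientations by an annulus. Odd dimensions require, in addition, one application of [10].

We write $P_U$ for the orthogonal projection onto $U$, and $Q_S$ for a matrix whose columns are an orthonormal basis of $S$. The symbols $X^T$, $\bar X$ and $X^*$ denote the transpose, conjugate and conjugate transpose, and $\mathrm i=\sqrt{-1}$. The complexification of $U$ is $U^{\mathbb C}$. Unmarked norms are Euclidean or spectral.

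Section II collects background. Section III gives the designs and their properties, and Section IV treats noise. Section V discusses limitations and Section VI concludes. The proofs are in the appendices.

## II. Preliminary Background

### A. Principal angles and volume correlation

Let $\dim S=d$. We call $U=C^\perp$ the *clutter-free subspace* of $C$, and write the singular values of $P_UQ_S$ as

$$\sin\theta_1(S,C)\le\dots\le\sin\theta_d(S,C).$$

The $\theta_r$ are the principal angles, padded with right angles if $\dim C<d$. The volume correlation [1], [14] is

$$\tau(S,C)=\prod_{r=1}^d\sin\theta_r(S,C)=\operatorname{vol}_d(P_UQ_S),$$

where $\operatorname{vol}_d(X)=\det(X^TX)^{1/2}$. Shrinking $U$ can only decrease the sines. They are unchanged if $\mathbb R^n$ is replaced by a subspace containing $S$ and $U$.

Suppose $S=S_1\oplus S_2$ is an orthogonal sum. The orthogonal complement of $P_US_1$ in $U$ is $U\cap S_1^\perp=(C+S_1)^\perp$. Computing volume as base times height, as in [1, Appendix A], gives

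$$\tau(S,C)=\tau(S_1,C)\,\tau(S_2,C+S_1). \tag{2}$$

### B. The strong polarization inequality

**Lemma 1** (Galicer, Ortega-Moreno and Pinasco [10, Theorem 1]). *Let $v_1,\dots,v_N\in\mathbb R^n$ be unit vectors, and let $p_j>0$ with $\sum_jp_j=1$. There is a unit vector $s$ such that*

$$\sum_j\frac{p_j^2}{(v_j^Ts)^2}\le1.$$

## III. Design of the Target Subspace without Random Noise

From now on, $C_1,\dots,C_N\subset\mathbb R^n$ have codimension at least $d$. The weights $p_j>0$ sum to one and express the priority of each environment.

### A. Main Idea

Take $d=2$. Let $e_1,e_2$ be an orthonormal basis of a clutter-free plane, and put $u=(e_1+\mathrm ie_2)/\sqrt2$. Encode two real waveforms as $z=x+\mathrm iy$, and let $a=u^*z$ and $b=u^Tz$. Then

$$|a|^2-|b|^2=2\det\big([e_1,e_2]^T[x,y]\big). \tag{3}$$

Ball's theorem can make $|a|$ large, but it does not prevent $|b|$ from cancelling it. We therefore reward $\max(|a|,|b|)$, which is invariant under both rotations and reflections of the plane.

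A rotation acts as $(a,b)\mapsto(a/w,wb)$ with $|w|=1$. If we allow $|w|=|a/b|$, the two moduli are exchanged, and the same formula acts on $z$ as a reflection. At an optimum, neither circle can improve the reward from the other environments. The maximum principle extends this to the annulus between them, and the resulting derivative at $w=1$ bounds (3) from below.

### B. The design in even dimension

**Design 1** ($d=2k$).

- *Initial step.* Choose $d$-dimensional subspaces $U_j\subset C_j^\perp$. Let $\mathcal L_j$ be the set of $L\in\mathbb C^{n\times k}$ with columns in $U_j^{\mathbb C}$ such that $L^*L=I$ and $L^TL=0$.
- *Step 1.* Find $Z\in\mathbb C^{n\times k}$ maximizing
$$F(Z)=\sum_jp_j\psi_j(Z)-\|Z\|_F^2,\qquad \psi_j(Z)=\max_{L\in\mathcal L_j}\log|\det L^*Z|^2 .$$
- *Step 2.* Return the real span $S$ of the columns of $\operatorname{Re}Z$ and $\operatorname{Im}Z$.

### C. The design in odd dimension

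A single real vector may have to be poor for some environments. We choose it first and then give those environments more weight.

**Design 2** ($d=2k+1\ge3$).

- *Initial step.* Choose $d$-dimensional subspaces $U_j\subset C_j^\perp$ and unit vectors $v_j\in U_j$.
- *Step 1.* Take $s$ from Lemma 1. Set $h_j=\|P_{U_j}s\|$ and $q_j=p_j(p_j/h_j^2)^{1/(2k)}$.
- *Step 2.* Run Design 1 inside $s^\perp$, with clutter-free subspaces $U_j\cap s^\perp$ and weights $q_j/\sum_lq_l$. If it returns $S'$, return $S=\mathbb Rs\oplus S'$.

*Remark 1.* Only the designer uses the list $C_1,\dots,C_N$. The receiver runs the detector of [1] without knowing which environment is present.

*Remark 2.* If the waveforms must lie in a subspace $V$, both designs can be run inside $V$, provided that $\dim(V\cap C_j^\perp)\ge d$ for all $j$.

### D. Theoretical properties of the designs

**Theorem 1.** *For even $d\ge2$, Design 1 returns a $d$-dimensional subspace $S$ such that*

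$$\sin\theta_r(S,C_j)\,\sin\theta_{d+1-r}(S,C_j)\ \ge\ p_j\qquad\text{for all } r \text{ and } j.$$

Each small angle is thus compensated by a large one. Multiplying over the pairs gives the even case of our main result.

**Theorem 2.** *For every $d\ge2$, the appropriate design returns a real $d$-dimensional subspace $S$ such that*

$$\tau(S,C_j)\ \ge\ p_j^{\,d/2}\qquad\text{for all } j. \tag{4}$$

*Moreover, $\sin\theta_1(S,C_j)\ge p_j$ if $d$ is even, and $\sin\theta_1(S,C_j)\ge p_j^2$ if $d$ is odd.*

The next theorem determines exactly when (4) cannot be improved.

**Theorem 3.** *Let $d\ge2$. If $C_1^\perp,\dots,C_N^\perp$ are pairwise orthogonal, then every $d$-dimensional $S$ satisfies*

$$\sum_j\tau(S,C_j)^{2/d}\le1.$$

*Otherwise, some $d$-dimensional $S$ makes all $N$ inequalities in (4) strict.*

Call positive levels $T_1,\dots,T_N$ *guaranteed* if, for every $n$ and every list of clutter subspaces of codimension at least $d$, some $d$-dimensional $S$ has $1/\tau(S,C_j)\le T_j$ for all $j$. Theorem 2 with $p_j\propto T_j^{-2/d}$, and Theorem 3 with $n=Nd$, solve Problem 3.

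**Corollary 1.** *For $d\ge2$, the levels $T_1,\dots,T_N$ are guaranteed if and only if*

$$\sum_jT_j^{-2/d}\le1.$$

*In particular, the lowest common level that is guaranteed is $N^{d/2}$.*

## IV. The Designed Subspace in a Noisy Environment

With noise, the detector of [1] first estimates the signal subspace $H$. This is $C_j$ without a target and $S\oplus C_j$ with one. From the estimate $\hat H$ it computes $\hat T=1/\tau(S,\hat H)$.

A bound on the product of sines alone would allow one sine to be exponentially small in $d$, and would then require exponentially accurate estimation. The last part of Theorem 2 excludes this.

**Theorem 4.** *Let $S$ be designed with $p_j=1/N$. Put $\eta=1/N$ for even $d$ and $\eta=1/N^2$ for odd $d\ge3$. If $\|P_{\hat H}-P_H\|\le\eta/3$, then in every environment*

$$\hat T\le\big(\tfrac32\sqrt N\big)^d\ \text{ without a target},\qquad \hat T\ge(3N)^d\ \text{ with a target}.$$

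The single threshold $(2\sqrt N)^d$ therefore decides correctly. The required accuracy is polynomial in $1/N$ and does not deteriorate as the dimensions grow.

## V. Further Discussion & Future Work

### A. Volume and the smallest angle

Let $n>d$. Take $N$ equally spaced lines $\Lambda_j$ in a plane $E$, and a subspace $E'\perp E$ of dimension $n-d-1$. Put $C_j=\Lambda_j\oplus E'$. Every $d$-dimensional $S$ contains a unit vector of $E\oplus E'$, and that vector is within distance $\sin(\pi/2N)$ of some $C_j$. Hence

$$\min_j\theta_1(S,C_j)\le\pi/2N .$$

For $N\ge3$, no design can make all the sines at least $N^{-1/2}$ in this example. In particular, (4) is false for $d=1$. The example also shows that the bound $\sin\theta_1\ge1/N$ for even $d$ is optimal within a factor $\pi/2$.

### B. Open questions

Pairwise orthogonal clutter-free subspaces require $n\ge Nd$. For smaller $n$, Theorem 3 gives a strict improvement but does not determine its size. We also do not know whether the paired inequalities of Theorem 1 can be achieved for odd $d\ge3$.

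Our results concern existence, and we prove no running-time bound. The proof of Theorem 1 needs only a local maximum of $F$ that cannot be improved by rotating or reflecting one plane inside some $U_j$. This suggests a local search, whose complexity remains to be studied.

## VI. Conclusion

Against any $N$ clutter subspaces of codimension at least $d\ge2$, some real $d$-dimensional target subspace has volume correlation at least $N^{-d/2}$ with each of them. This bound is the optimum precisely when the clutter-free subspaces are pairwise orthogonal. It gives the lowest threshold that can be guaranteed for the noiseless volume-correlation detector across $N$ environments.

## Appendix A. Proof of Theorem 1

Each $\mathcal L_j$ is compact. It is nonempty, since an orthonormal basis of $U_j$ supplies the columns $(e_{2r-1}+\mathrm ie_{2r})/\sqrt2$. Both $\mathcal L_j$ and $\psi_j$ are invariant under real orthogonal maps that preserve $U_j$.

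The function $F$ is upper semicontinuous and tends to $-\infty$ at infinity. It is finite somewhere, because a product of nonzero polynomials is nonzero. So it has a maximizer $Z$. Choose $L_j\in\mathcal L_j$ attaining $\psi_j(Z)$.

For invertible $X\in\mathbb C^{k\times k}$ we have $\psi_j(ZX)=\psi_j(Z)+\log|\det X|^2$. Differentiating $F(ZX)$ at $X=I$ gives

$$Z^*Z=I. \tag{5}$$

Fix $j$ and write $p,U,L$ for $p_j,U_j,L_j$. Define

$$A=L^*Z,\qquad B=L^TZ,\qquad K=BA^{-1},\qquad G(W)=\sum_{l\ne j}p_l\log|\det L_l^*W|^2.$$

Here $A$ is invertible and $G$ is smooth near $Z$, because $F(Z)$ is finite. For every $W$,

$$G(W)+p\log|\det L^*W|^2-\|W\|_F^2\ \le\ G(W)+p\psi_j(W)-\|W\|_F^2\ \le\ F(Z),$$

with equality throughout at $W=Z$. The second inequality and the invariance of $\psi_j$ give

$$G(RZ)\le G(Z)\quad\text{for every real orthogonal } R \text{ preserving } U. \tag{6}$$

The leftmost expression is stationary at $Z$. So the derivative of $G$ at $Z$ in any direction $\Delta$ is

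$$DG[\Delta]=2\operatorname{Re}\operatorname{tr}(Z^*\Delta)-2p\operatorname{Re}\operatorname{tr}(A^{-1}L^*\Delta). \tag{7}$$

**Lemma 2.** *The matrix $K$ is symmetric, and $\|K\|<1$.*

*Proof.* Let $\Omega\in\mathbb C^{k\times k}$ satisfy $\Omega^T=-\Omega$. The matrix $\Xi=L\Omega L^T+\bar L\bar\Omega L^*$ is real and skew-symmetric, with range in $U$. Thus $\log|\det L^*e^{t\Xi}Z|^2$ is maximal at $t=0$. Since $L^*\Xi=\Omega L^T$, its derivative there is $2\operatorname{Re}\operatorname{tr}(\Omega K)$. This vanishes for every such $\Omega$, so $K=K^T$.

Replacing $L$ by $LV$, with $V$ unitary, preserves optimality and replaces $K$ by $V^TKV$. By Takagi's factorization [15], we may assume that $K$ is diagonal with first entry $\kappa=\|K\|$.

Let $L'$ be $L$ with its first column conjugated. Then $L'\in\mathcal L_j$, and $L'^*Z$ is $A$ with its first row multiplied by $\kappa$. Optimality of $L$ gives $\kappa\le1$.

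If $\kappa=1$, then $L'$ is also optimal and $L'^*Z=A$. Equation (7) then holds for both $L$ and $L'$, which forces $L=L'$. The first column of $L$ would be a real unit vector, contradicting $L^TL=0$. ∎

The next lemma is the annulus argument.

**Lemma 3.** *If $v\in U^{\mathbb C}$ and $v^TZ=0$, then $DG[vv^*Z]\ge0$.*

*Proof.* The claim is unchanged when $v$ is multiplied by a nonzero scalar. If $v$ is a multiple of a real vector, then $v^*Z=0$ and there is nothing to prove.

Otherwise, choose the phase of $v$ so that $v^Tv\ge0$. Its real and imaginary parts are then orthogonal, and the real part is at least as long. After scaling,

$$v=u+\gamma\bar u,\qquad u=(e_1+\mathrm ie_2)/\sqrt2,\qquad 0\le\gamma<1,$$

where $e_1,e_2\in U$ are orthonormal. The hypothesis becomes

$$u^TZ=-\gamma\,u^*Z. \tag{8}$$

For $w\in\mathbb C\setminus\{0\}$ define

$$R(w)=I+(w^{-1}-1)uu^*+(w-1)\bar uu^T,\qquad \phi(w)=G(R(w)Z).$$

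Then $R(ww')=R(w)R(w')$. For $|w|=1$, the matrix $R(w)$ is a real rotation of $\operatorname{span}(e_1,e_2)$. The function $\phi$ is subharmonic, since it is a nonnegative combination of logarithms of moduli of Laurent polynomials. By (6), $\phi\le\phi(1)$ on $|w|=1$.

Suppose $\gamma>0$. Let $R_0$ be the real reflection $e_2\mapsto-e_2$, which exchanges $u$ and $\bar u$. By (8), the map $R(-1/\gamma)$ exchanges the rows $u^*Z$ and $u^TZ$. It fixes the components orthogonal to $u$ and $\bar u$. Therefore

$$R(-1/\gamma)Z=R_0Z.$$

For $|w|=1/\gamma$ we obtain $R(w)Z=R(-\gamma w)R_0Z$, and (6) again gives $\phi(w)\le\phi(1)$. The maximum principle yields

$$\phi(w)\le\phi(1)\qquad\text{for }1\le|w|\le1/\gamma. \tag{9}$$

If $\gamma=0$, then $u^TZ=0$, so $R(w)Z$ is a polynomial in $1/w$. The maximum principle on the disc $|1/w|\le1$ gives (9) for all $|w|\ge1$.

In both cases, the derivative of $\phi$ at $1$ along the real axis is nonpositive. Finally,

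$$vv^*-\bar vv^T=(1-\gamma^2)(uu^*-\bar uu^T)=-(1-\gamma^2)R'(1).$$

Since $v^TZ=0$, this gives $DG[vv^*Z]=-(1-\gamma^2)\phi'(1)\ge0$. ∎

We now finish the proof. Put $M=I-K^*K$, which is positive definite by Lemma 2. For $\xi\in\mathbb C^k$, let $v=L\xi-\bar LK\xi$. Using $K=K^T$ and $B=KA$, we find

$$v^TZ=\xi^T(B-KA)=0,\qquad v^*Z=\xi^*MA,\qquad L^*v=\xi.$$

Lemma 3 and (7) give $\xi^*MAA^*M\xi\ge p\,\xi^*M\xi$ for all $\xi$. Thus $AA^*\succeq pM^{-1}$, or equivalently $M\succeq p(AA^*)^{-1}$. Consequently

$$A^*A-B^*B=A^*MA\succeq pI. \tag{10}$$

Let $J=\mathrm i(LL^*-\bar LL^T)$. This matrix is real and skew-symmetric, with $\|J\|=1$ and $J=P_UJP_U$. For $c\in\mathbb C^k$ write $Zc=x+\mathrm iy$. By (10) and (5),

$$2x^TJy=\|Ac\|^2-\|Bc\|^2\ \ge\ p\|c\|^2=p(\|x\|^2+\|y\|^2)\ \ge\ 2p\|x\|\|y\|. \tag{11}$$

In particular, $x$ and $y$ are nonzero when $c\ne0$. The real-linear map $c\mapsto x$ is therefore injective. Its range is $S$, so $\dim S=2k$. Also $y\in S$.

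By (11), every unit vector $x\in S$ has a unit partner $y\in S$ with $x^TJy\ge p$. So the least singular value of $Q_S^TJQ_S$ is at least $p$. This matrix equals $Y^TJY$, where $Y=P_UQ_S$.

For singular values in decreasing order, $\sigma_{r+t-1}(X_1X_2)\le\sigma_r(X_1)\sigma_t(X_2)$ [16, Theorem 3.3.16]. Hence

$$p\le\sigma_d(Y^TJY)\le\sigma_r(Y)\,\sigma_{d+1-r}(Y).$$

Enlarging $U$ to $C_j^\perp$ can only increase the singular values of $Y$. ∎

## Appendix B. Proof of Theorem 2

For even $d$, multiply the inequalities of Theorem 1 over $r=1,\dots,d/2$ to get (4). The case $r=1$ gives $\sin\theta_1\ge p_j$.

Let $d=2k+1\ge3$. We may assume $C_j=U_j^\perp$. Since $h_j\ge|v_j^Ts|$, Lemma 1 gives $\sum_jp_j^2/h_j^2\le1$, and in particular $h_j\ge p_j$. By Jensen's inequality,

$$\sum_jq_j\ \le\ \Big(\sum_j\frac{p_j^2}{h_j^2}\Big)^{1/(2k)}\le\ \Big(\sum_j\frac{p_j^2}{(v_j^Ts)^2}\Big)^{1/(2k)}\le\ 1. \tag{12}$$

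The normalized weights are therefore at least $q_j$. The even case and (2) give

$$\tau(S,C_j)=h_j\,\tau(S',C_j+\mathbb Rs)\ \ge\ h_jq_j^k=p_j^{\,k+1/2}.$$

For the smallest angle, note that any unit vector $x\in S$ lies in a plane $\Pi$ spanned by $s$ and a unit vector of $S'$. By (2) and the smallest-angle bound for $S'$, we have $\tau(\Pi,C_j)\ge h_jq_j$. The larger of the two sines is at most one, so

$$\|P_{U_j}x\|\ \ge\ h_jq_j=p_j^{\,1+1/(2k)}h_j^{\,1-1/k}\ \ge\ p_j^2 .\qquad∎$$

## Appendix C. Proof of Theorem 3

By the arithmetic–geometric mean inequality,

$$\tau(S,C_j)^{2/d}\le\tfrac1d\operatorname{tr}\big(Q_S^TP_{C_j^\perp}Q_S\big).$$

If the $C_j^\perp$ are pairwise orthogonal, the right sides sum to at most one. For the rest of the proof, suppose they are not pairwise orthogonal.

**The case $d=2$.** Choose the planes $U_j$ so that they are not pairwise orthogonal. In Appendix A we now have $k=1$. Write $z$ for $Z$ and $u_j$ for $L_j$, and put

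$$a_j=u_j^*z,\qquad b_j=u_j^Tz,\qquad g_j(z')=|u_j^*z'|^2-|u_j^Tz'|^2.$$

The real and imaginary parts of a unit vector span a parallelogram of area at most $1/2$. By (3), it therefore suffices to find a unit $z'$ with $g_j(z')>p_j$ for all $j$. By (10), $g_j(z)\ge p_j$. Call $j$ *tight* if equality holds. We claim that a tight $j$ satisfies

$$u_l^*u_j=0\quad(l\ne j),\qquad |a_j|^2=p_j,\qquad b_j=0. \tag{13}$$

Choose the phase of $u_j$ so that $b_j=-\gamma a_j$ with $0\le\gamma<1$. Use the construction in Lemma 3 with $u=u_j$. By (7), $\phi'(1)=2(p_j-g_j(z))=0$. The function $\phi$ is harmonic near $1$, so (9) and Hopf's boundary lemma show that it is constant there.

By analytic continuation, $\phi$ is constant on $\mathbb C\setminus\{0\}$ away from the zeros of

$$f_l(w)=u_l^*R(w)z=c_l+(u_l^*u_j)\,a_jw^{-1}+(u_l^*\bar u_j)\,b_jw,\qquad l\ne j,$$

where the $c_l$ are constants. At a zero, $\phi$ would tend to $-\infty$. So there are no zeros, and each $f_l$ is a monomial.

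For $|w|=1$, the vector $R(w)z$ attains the value $F(z)$ with the same vectors $u_l$. Replacing $u_l$ by $\bar u_l$ cannot improve that value, so

$$|u_l^TR(w)z|\le|f_l(w)|\qquad(|w|=1).$$

The coefficient of $w^{-1}$ in $u_l^TR(w)z$ is $(u_l^Tu_j)a_j$. If $f_l$ had degree $+1$, we would get $0<|u_l^Tu_j||a_j|\le|u_l^Tu_j||b_j|$, contradicting $|b_j|<|a_j|$. Since $\phi$ is constant, $\sum_{l\ne j}p_l\deg f_l=0$, so no $f_l$ has degree $-1$ either. Hence $u_l^*u_j=0$ for all $l\ne j$.

It follows that $DG[a_ju_j]=0$, and (7) gives $|a_j|^2=p_j$. Tightness then gives $b_j=0$. This proves (13).

Suppose every index is tight. Then the $u_l$ are orthonormal. For any phases $|\zeta_l|=1$, the vector $z'=\sum_l\zeta_la_lu_l$ maximizes $F$ with the same $u_l$. Applying (10) to it gives $u_j^Tz'=0$. Varying the phases gives $u_j^Tu_l=0$ for all $j,l$. Together with (13), this makes the planes pairwise orthogonal, a contradiction.

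So the tight indices have total weight $\rho<1$. Put $z_t=z+t\sum_{j\text{ tight}}a_ju_j$ for $t>0$. By (13),

$$\|z_t\|^2=1+2\rho t+O(t^2),\qquad g_j(z_t)=p_j(1+2t)+O(t^2)\quad(j\text{ tight}).$$

For small $t$, the unit vector $z_t/\|z_t\|$ makes the tight inequalities strict. The others stay strict by continuity.

**The case $d\ge4$.** Take a plane $S_1$ with $\tau(S_1,C_j)>p_j$ for all $j$. Apply Theorem 2 in dimension $d-2$ inside $S_1^\perp$, with clutter-free subspaces $C_j^\perp\cap S_1^\perp$. Then (2) gives strict inequality in (4).

**The case $d=3$.** In Design 2, choose $U_j$ and $v_j$ so that the planes $U_j\cap v_j^\perp$ are not pairwise orthogonal. If $\sum_jq_j<1$, normalization increases every weight and (4) is strict.

Otherwise equality holds throughout (12), so $h_j=|v_j^Ts|$ for every $j$. Then $P_{U_j}s$ is a nonzero multiple of $v_j$, and $U_j\cap s^\perp=U_j\cap v_j^\perp$. Using the strict result for $d=2$ in Step 2 completes the proof. ∎

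## Appendix D. Proof of Theorem 4

The matrices $P_{\hat H^\perp}Q_S$ and $P_{H^\perp}Q_S$ differ by at most $\eta/3$ in norm, and so do their corresponding singular values.

With a target, the second matrix is zero. Thus $\tau(S,\hat H)\le(\eta/3)^d\le(3N)^{-d}$.

Without a target, its singular values are at least $\eta$ by Theorem 2, so each keeps at least two thirds of its value. Thus $\tau(S,\hat H)\ge(2/3)^dN^{-d/2}$. ∎

## References

[1] H. Shi, H. Zhang and X. Wang, "The volume-correlation subspace detector," arXiv:1406.1286, 2014.

[2] L. L. Scharf and B. Friedlander, "Matched subspace detectors," *IEEE Trans. Signal Process.*, vol. 42, pp. 2146–2157, 1994.

[3] T. Bang, "A solution of the 'plank problem'," *Proc. Amer. Math. Soc.*, vol. 2, pp. 990–993, 1951.

[4] Z. Jiang and A. Polyanskii, "Proof of László Fejes Tóth's zone conjecture," *Geom. Funct. Anal.*, vol. 27, pp. 1367–1377, 2017.

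[5] O. Ortega-Moreno, "An optimal plank theorem," *Proc. Amer. Math. Soc.*, vol. 149, pp. 1225–1237, 2021.

[6] K. M. Ball, "The complex plank problem," *Bull. London Math. Soc.*, vol. 33, pp. 433–442, 2001.

[7] O. Ortega-Moreno, "The complex plank problem, revisited," arXiv:2111.03961, 2021.

[8] A. Glazyrin, R. Karasev and A. Polyanskii, "Covering by planks and avoiding zeros of polynomials," arXiv:2112.05382, 2021.

[9] Á. D. Martínez and O. Ortega-Moreno, "Polarization problems and Coxeter systems," arXiv:2605.28744, 2026.

[10] D. Galicer, O. Ortega-Moreno and D. Pinasco, "Strong polarization and entropy," arXiv:2606.02567, 2026.

[11] F. Noethen, "Well-separating common complements of a sequence of subspaces of the same codimension in a Hilbert space are generic," arXiv:1906.08514, 2019.

[12] A. Peregudin, "Sharp approximation thresholds for power means of common-subspace volumes," arXiv:2610.39148, 2026.

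[13] V. Müller, "On joint numerical radius," *Proc. Amer. Math. Soc.*, vol. 142, pp. 1371–1380, 2014.

[14] J. Miao and A. Ben-Israel, "On principal angles between subspaces in $\mathbb R^n$," *Linear Algebra Appl.*, vol. 171, pp. 81–98, 1992.

[15] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed., Cambridge University Press, 2013, Section 4.4.

[16] R. A. Horn and C. R. Johnson, *Topics in Matrix Analysis*, Cambridge University Press, 1991.
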